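# The Price of Input-Dependent Modality Selection via Shapley Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal Shapley intervals choose $q$ of $p$ modalities separately for each input. Their justification is that, for $\epsilon$-approximately independent modalities, the Shapley values of a set nearly add up to its utility. This holds on average for a fixed set. We determine when it holds for all $N=\sum_{k\le q}\binom pk$ candidate sets at the same input. For Bayes predictors under log loss, we prove a maximal inequality for the additivity error and show that it is sharp. For any fixed number of classes and all $q\le p/2$, the worst-case regret of input-dependent Shapley ranking is $\log(1+N\epsilon)+o(\log N)$. When $\epsilon\ll1/N$, the ranking is near-optimal. When $\epsilon\ge(\log N)^{14}/N$, it can misclassify almost every input, even with a noiseless binary label and intervals of zero width. To leading order, no selection rule has a larger worst-case regret.

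## 1 Introduction

A multimodal predictor rarely needs all of its modalities, and the ones it needs can change from one input to the next. Chandy et al. (2026) turn this observation into a method. They fit a model to every subset of modalities, compute Shapley values of the loss at individual observations, and enclose these values in conditional conformal intervals. A new input is then passed to the model for the $q$ modalities with the highest upper endpoints.

Ranking modalities one at a time makes sense if their Shapley values add up to the value of the set they form. Approximate independence ensures this in expectation for each fixed set (Cheng et al., 2022; He et al., 2024). An input-dependent rule, however, chooses its set after seeing the data on which the set is evaluated. This raises a question: *how nearly independent must the modalities be for Shapley values to add up on a set chosen from the input, and what is lost otherwise?*

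In this work, we show that the answer is governed by $N\epsilon$, where $N$ is the number of candidate sets and $\epsilon$ bounds the mutual information between disjoint groups of modalities. We first bound the additivity error over all candidate sets at once. The bound separates two effects: marginal dependence makes Shapley sums overstate a set's value, and conditional dependence makes them understate it.

We then determine the worst-case regret of Shapley ranking, including its leading constant. Existing guarantees charge $O(q\epsilon)$ for dependence. For fixed $q$ and $\epsilon$, the cost under input-dependent selection is instead asymptotic to $q\log p$. The lower bound uses Reed–Solomon codes, and the matching upper bound uses the product test from quantum information theory.

## 2 Background

### 2.1 Shapley Values

For a set function $v$ on $[p]=\{1,\dots,p\}$, the Shapley value of $j$ is
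$$
\mathrm{Sh}_j(v)=\sum_{S\subseteq[p]\setminus\{j\}}\frac{|S|!\,(p-|S|-1)!}{p!}\,[v(S\cup\{j\})-v(S)].
$$
Equivalently, it is the gain from adding $j$ to its predecessors, averaged over all orderings of $[p]$.

### 2.2 Multimodal Classification

Let $X=(X_1,\dots,X_p)$ and $Y$ take values in finite sets, with joint law $P$. Logarithms are natural. To isolate the effect of selection, we give every subset $S$ its Bayes predictor $P(y\mid x_S)$. Under log loss, the value function and instance-level Shapley values are
$$
\mathrm{val}(x,y;S)=\log\frac{P(y\mid x_S)}{P(y)}=\log\frac{P(x_S\mid y)}{P(x_S)},\qquad
\varphi_j(x,y)=\mathrm{Sh}_j\big(\mathrm{val}(x,y;\cdot)\big).
$$
We omit the arguments when they are $(X,Y)$. For fixed $S$, we have $\mathbb E\,\mathrm{val}(S)=I(X_S;Y)$.

### 2.3 Conformal Shapley Intervals

A conformal Shapley interval $[h_j^L(x),h_j^U(x)]$ estimates two conditional quantiles of $\varphi_j$ given $X=x$. Let $w_j(x)$ be its width. The selected set $\hat S(x)$ contains the at most $q$ modalities with the largest positive upper endpoints. It therefore maximizes $\sum_{j\in S}h_j^U(x)$ over
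$$
\mathcal S=\{S\subseteq[p]:|S|\le q\},\qquad N=|\mathcal S|.
$$
Throughout, $1\le q\le p/2$, and $C$ denotes an absolute constant.

## 3 Additivity and Selection

### 3.1 Additivity Gaps

Define the largest overstatement and understatement at an observation by
$$
\Gamma^+=\max_{S\in\mathcal S}\Big[\sum_{j\in S}\varphi_j-\mathrm{val}(S)\Big],\qquad
\Gamma^-=\max_{S\in\mathcal S}\Big[\mathrm{val}(S)-\sum_{j\in S}\varphi_j\Big].
$$
Both are nonnegative because $\emptyset\in\mathcal S$. They convert intervals for modalities into intervals for sets: whenever all $p$ intervals cover,
$$
\sum_{j\in S}h_j^L-\Gamma^+\le\mathrm{val}(S)\le\sum_{j\in S}h_j^U+\Gamma^-\qquad\text{for every }S\in\mathcal S.
$$

### 3.2 Regret

A selection rule is a map $x\mapsto S'(x)\in\mathcal S$. Its regret against the best fixed subset is
$$
\max_{S\in\mathcal S}I(X_S;Y)-\mathbb E\,\mathrm{val}(X,Y;S'(X)).
$$
The *ideal Shapley rule* is $\hat S$ with each interval replaced by the point $\bar\varphi_j(x)=\mathbb E[\varphi_j\mid X=x]$. When $Y$ is a function of $X$, every conditional quantile of $\varphi_j$ equals $\bar\varphi_j$. Exact quantile intervals then give the ideal rule at every coverage level.

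## 4 Theoretical Guarantees

We use the independence assumption of He et al. (2024) and Chandy et al. (2026).

**Assumption 1 (Approximate independence).** For all disjoint $S,S'\subseteq[p]$,
$$I(X_S;X_{S'}\mid Y)\le\epsilon_1,\qquad I(X_S;X_{S'})\le\epsilon_2.$$

Let $L(z)=2\log(1+\sqrt z)$. This function is increasing and concave, and $L(z)\le\min\{2\sqrt z,\log(2+2z)\}$.

**Theorem 1 (Uniform Additivity).** *Under Assumption 1,*
$$
\mathbb E\,\Gamma^+\le L(N\epsilon_2)+F(\epsilon_1),\qquad
\mathbb E\,\Gamma^-\le L(N\epsilon_1)+F(\epsilon_2),
$$
*where $F(\epsilon)=2\epsilon+5L(N\epsilon)$. If $2^q\epsilon\le1$, one may instead take*
$$
F(\epsilon)=C\sqrt{2^q\epsilon}+C\,2^q\epsilon\,L(N\epsilon).
$$

The bounds do not depend on the alphabet sizes. The second form of $F$ tends to zero when $q=o(p)$ and $\epsilon=N^{-\theta}$ for any fixed $\theta>0$. In that regime, only $\epsilon_2$ contributes to overstatement and only $\epsilon_1$ to understatement. Both main terms are attained.

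**Theorem 2 (Sharpness).** *Let $0<\epsilon\le1$, and allow any finite label set. The supremum of $\mathbb E\,\Gamma^+$ under $(\epsilon_1,\epsilon_2)=(0,\epsilon)$ and the supremum of $\mathbb E\,\Gamma^-$ under $(\epsilon_1,\epsilon_2)=(\epsilon,0)$ are both*
$$\log(1+N\epsilon)+O(\log\log N).$$

Theorem 1 gives a guarantee against every input-dependent competitor.

**Corollary 3 (Near-Optimality Below the Threshold).** *Let Assumption 1 hold with $\epsilon_1=\epsilon_2=\epsilon$, and suppose each interval contains $\bar\varphi_j(x)$. Then every selection rule $S'$ satisfies*
$$
\mathbb E\,\mathrm{val}(\hat S(X))\ge\mathbb E\,\mathrm{val}(S'(X))-\mathbb E\sum_{j\in\hat S(X)}w_j(X)-4\epsilon-12L(N\epsilon).
$$

We now state the main result. Let $R_K(p,q,\epsilon)$ be the supremum of the ideal rule's regret over laws that have at most $K$ classes and satisfy Assumption 1 with $\epsilon_1=\epsilon_2=\epsilon$.

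**Theorem 4 (Price of Input-Dependent Selection).** *Fix $K\ge2$. As $p\to\infty$, uniformly in $1\le q\le p/2$ and $0<\epsilon\le1$,*
$$
R_K(p,q,\epsilon)=\log(1+N\epsilon)+o(\log N).
$$
*More precisely, the following statements hold for this class of laws.*

*(a) The ideal rule has regret at most $28\sqrt{N\epsilon}$.*

*(b) Every selection rule has regret at most $\log(1+N\epsilon)+CK(\log N)^{3/4}$.*

*(c) If $N\epsilon\ge(\log N)^{14}$, there is a law in which $Y$ is a binary function of $X$ and the ideal rule has regret at least*
$$(1-o(1))\log\frac{N\epsilon}{(\log N)^7}.$$
*Under this law, the selected model misclassifies with probability $1-o(1)$, while a constant classifier errs with probability $o(1)$.*

For $\epsilon=N^{-\theta}$, the worst-case regret therefore vanishes if $\theta>1$ and equals $(1-\theta+o(1))\log N$ if $0\le\theta<1$.

The classification argument of Chandy et al. (2026) bounds the loss of utility by the interval widths plus a term of order $q\epsilon$. Part (c) rules out such a bound when a set is evaluated at the input that selected it, as in their experiments. With $q=1$ and $\epsilon=p^{-1/2}$, the exact intervals have zero width and the regret diverges. Their theorem can also be read with the selected set frozen and evaluated on a fresh observation. Our lower bound does not address that reading.

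One remedy is to limit the choice. The proofs of Theorem 1 and Corollary 3 apply to any fixed subfamily of $\mathcal S$ containing $\emptyset$, with $N$ replaced by its size. Maximizing the Shapley sum over a menu of $o(1/\epsilon)$ sets is thus near-optimal within that menu.

All proofs are in the appendix.

## 5 Worst-Case Constructions

The mechanism is easiest to see for $q=1$. Suppose each of $p$ sensors independently raises an alarm with probability a few times $1/p$. With a small probability $\delta$, all sensors instead raise an alarm together, and the label is $1$. The sensors are nearly independent. Yet if $\delta p\gg1$, a model shown just one alarm is confident that the rare event has occurred. Most ordinary inputs contain such a misleading sensor. We must extend this example to all $q$ and make the Shapley ranking prefer a misleading set.

### 5.1 A Rare Codeword

Write $\ell=\log N$ and $n=\binom pq$. Assume that $N$ is large and $1/N\le\epsilon\le1$. Since $2^q\le N\le(q+1)n$, we have $q+1\le2\ell$ and $n\ge N/(2\ell)$. Given $2\le\lambda\le\ell$, choose
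$$
\text{a prime }Q\in\Big[\frac n{2\lambda},\frac n\lambda\Big],\qquad \delta=\frac1{\lceil\ell^6/\epsilon\rceil}.
$$

For $q=1$, let $\mathcal C=\{0\}\subset\mathbb F_Q^p$. For $q\ge2$, we have $p\le2\sqrt n\le Q$. In this case let $\mathcal C$ consist of the evaluations of polynomials of degree at most $q-2$ at $p$ distinct points (Reed and Solomon, 1960). In both cases, any values at $q-1$ coordinates extend to exactly one codeword.

Let $U$ be uniform on $\mathbb F_Q^p$ with probability $1-\delta$, and uniform on $\mathcal C$ otherwise. Call $S$ *consistent* if $U_S$ extends to a codeword. A *trap* is a consistent set of size $q$.

### 5.2 A Binary Label

Let $\lambda$ be a fixed integer, and put $m=\lambda^3$ and $B=\lceil\ell^3\rceil$. Draw $V$ uniformly from $\mathbb Z_m^p$, independently of $U$. Give each $q$-set $T$ the rank $k_T=\sum_{j\in T}V_j\bmod m\in\{0,\dots,m-1\}$, and define
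$$
\omega_T=(8\lambda)^{-k_T}\mathbf 1\{T\text{ is a trap}\},\qquad
W(S)=\sum_{T\subseteq S,\,|T|=q}\omega_T,\qquad W=W([p]).
$$
The ranks make one trap dominate the others. Set
$$
G(U,V)=\begin{cases}1,&U\in\mathcal C,\\ \delta\,(1-W/B)_+,&U\notin\mathcal C.\end{cases}
$$
Let $M$ be a common denominator of the values of $G$. Draw $\xi$ uniformly from $\mathbb Z_M^p$, independently of $(U,V)$, and define
$$
X_j=(U_j,V_j,\xi_j),\qquad Y=\mathbf 1\Big\{\Big(\sum_j\xi_j\bmod M\Big)<M\,G(U,V)\Big\}.\tag{1}
$$

Seen alone, a trap is strong evidence for $Y=1$. Seen with further modalities that rule out a codeword, it is weak evidence for $Y=0$. The Shapley value is dominated by the second situation, while the selected model faces the first.

## 6 Related Work

**Shapley values and subset selection.** Cheng et al. (2022) and He et al. (2024) prove approximate additivity of $I(X_S;Y)$ under Assumption 1, which yields errors of order $q\epsilon$ for fixed sets. Chandy et al. (2026) build on these bounds. For entropy games, inequalities between Shapley sums and coalition values follow from the classical core property (Shapley, 1971; Madiman, 2008). All of these inequalities concern expectations at a fixed set, whereas Theorem 1 places the maximum over sets inside the expectation. Kumar et al. (2020) discuss failures of Shapley importance, and Watson et al. (2023) study local information-theoretic Shapley values.

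**Instance-wise selection.** Jethani et al. (2021) show that a selected set can itself encode a prediction. The closest model to ours is the naive agent of Guo and Spiess (2026), who conditions on revealed features but ignores how they were chosen. They show that a policy designed for a sophisticated agent can be arbitrarily bad for a naive one. Theorem 4 quantifies the possible damage under approximate independence and shows that Shapley ranking attains it.

**Approximate independence.** Austin (2020) relates small dual total correlation to mixtures of near-product measures. We need a single product measure that is close in Hellinger distance, and we obtain it from the product test (Harrow and Montanaro, 2013; Soleimanifar and Wright, 2022). Our proof of Theorem 1 also uses pointwise versions of two known ideas: conservation of directed information (Massey and Massey, 2005) and the random-set bound for symmetric submodular functions (Feige et al., 2011).

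## 7 Conclusion

Approximate independence guarantees that instance-level Shapley values add up over all candidate sets when the dependence is small compared with $1/N$. Up to logarithmic factors, this condition is necessary. Above the threshold, the worst-case regret of input-dependent ranking is $\log(N\epsilon)$ to leading order, even with perfect models and exact intervals.

Several questions remain. First, we locate the threshold only between $1/N$ and $(\log N)^{14}/N$. Second, the binary construction is asymptotic and uses a rare class and large alphabets, so structured models may admit better bounds. Finally, we have not treated estimated predictors or squared loss.

## Appendix A. Theoretical Proofs

### A.1 Two Lemmas

Call a random variable $\zeta$ *admissible* if $\mathbb E e^{-\zeta}\le1$. By Jensen's inequality, admissible variables have nonnegative means and are closed under convex combinations.

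**Lemma 5 (Lower Tails).** *Suppose the variables $\zeta_S$, $S\in\mathcal S$, are admissible with means at most $\epsilon$. Then $\max_S(-\zeta_S)\le L(A)$ for a random variable $A\ge0$ with $\mathbb EA\le N\epsilon$. In particular, $\mathbb E\max_S(-\zeta_S)\le L(N\epsilon)$.*

*Proof.* Let $\psi(t)=e^{-t}-1+t\ge0$. For $t<0$ we have $\psi(t)\ge t^2/2$, so
$$e^{-t}=1-t+\psi(t)\le\big(1+\sqrt{\psi(t)}\big)^2.$$
Hence $-t\le L(\psi(t))$ for every real $t$. Take $A=\sum_S\psi(\zeta_S)$, and use $\mathbb E\psi(\zeta_S)\le\mathbb E\zeta_S$ and the concavity of $L$. ∎

**Lemma 6 (Product Approximation).** *Let $X$ have law $P$, and put $\bar\epsilon=2^{-p}\sum_{R\subseteq[p]}I(X_R;X_{R^c})$. Some product law $r$ satisfies $\|\sqrt P-\sqrt r\|_2^2\le12\bar\epsilon$.*

*Proof.* We use Lemma 2 of Harrow and Montanaro (2013) and Theorem 15 of Soleimanifar and Wright (2022), numbered as on arXiv. Let $v$ be a unit vector in a tensor product of $p$ finite-dimensional complex Hilbert spaces. Let $\sigma_i(R)$ be the singular values of $v$ viewed as a matrix across $(R,R^c)$. Let $\beta$ be the largest absolute inner product of $v$ with a tensor product of $p$ unit vectors. The two results give
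$$
2^{-p}\sum_R\sum_i\sigma_i(R)^4\le\tfrac23+\tfrac13\beta^4.
$$

Take $v=\sqrt P$. By Jensen's inequality,
$$\sigma_1(R)\ge\big\langle\sqrt P,\sqrt{P_R}\otimes\sqrt{P_{R^c}}\big\rangle\ge e^{-I(X_R;X_{R^c})/2}.$$
The left side of the cited inequality is therefore at least $1-2\bar\epsilon$, so $\beta\ge\beta^4\ge1-6\bar\epsilon$. Replacing the entries of the maximizing factors by their absolute values cannot reduce the inner product. This gives a product law $r$ with $\|\sqrt P-\sqrt r\|_2^2\le2-2\beta\le12\bar\epsilon$. ∎

We also use the elementary bound
$$
P(E)\le2r(E)+2\|\sqrt P-\sqrt r\|_2^2\qquad\text{for every event }E.\tag{2}
$$

### A.2 Proof of Theorem 1

Let $(Z,\epsilon)$ be either $(Y,\epsilon_1)$ or $(\text{a constant},\epsilon_2)$, and put $g(S)=\log P(X_S\mid Z)$. Fix an ordering of $[p]$, let $\pi_j$ be the set of predecessors of $j$, and define
$$
D_S=\sum_{j\in S}[g(\pi_j\cup\{j\})-g(\pi_j)]-g(S).
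$$
The quantity $\sum_{j\in S}\varphi_j-\mathrm{val}(S)$ is the average over orderings of $D_S$ for $Z=Y$ minus $D_S$ for constant $Z$. It thus suffices to prove, for every ordering,
$$
\mathbb E\max_{S\in\mathcal S}(-D_S)\le L(N\epsilon),\qquad \mathbb E\max_{S\in\mathcal S}D_S\le F(\epsilon).\tag{3}
$$
Relabel the modalities so that $\pi_j=[j-1]$.

**Step 1: the lower tail.** For any $S\subseteq[p]$, on the support of $P(\cdot\mid z)$,
$$
P(x\mid z)e^{-D_S}=P(x_S\mid z)\prod_{j\notin S}P(x_j\mid x_{[j-1]},z).
$$
Define the conditional laws arbitrarily on null histories. The right side sums to one: first sum out the coordinates outside $S$ in decreasing order, then sum over $x_S$. Hence $D_S$ is admissible. Moreover,
$$
D_S+D_{S^c}=c(S):=g([p])-g(S)-g(S^c),
$$
and $\mathbb Ec(S)=I(X_S;X_{S^c}\mid Z)\le\epsilon$. Since $\mathbb ED_{S^c}\ge0$, we obtain $\mathbb ED_S\le\epsilon$. Lemma 5 gives the first bound in (3).

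**Step 2: the upper tail.** For disjoint sets $T_1,T_2,T_3$, let
$$i(T_1;T_2\mid T_3)=g(T_1\cup T_2\cup T_3)+g(T_3)-g(T_1\cup T_3)-g(T_2\cup T_3).$$
This is admissible, being the log-likelihood ratio against the law that makes $X_{T_1}$ and $X_{T_2}$ independent given $(X_{T_3},Z)$.

Given $S$ and $R$, put $T_1=S\cap R$, $T_2=S\setminus R$, $T_3=R\setminus S$ and $T_4=(S\cup R)^c$. Expanding both sides shows that
$$
c(R)+c(R\triangle S)-c(S)=i(T_1;T_2\mid T_3)+i(T_1;T_2\mid T_4)+i(T_3;T_4\mid S)+i(T_3;T_4\mid\emptyset).
$$
Average over all $R\subseteq[p]$, and write $\bar c=2^{-p}\sum_Rc(R)$. The left side becomes $2\bar c-c(S)$. Adding $D_{S^c}$ shows that $\zeta_S=(2\bar c-D_S)/5$ is a convex combination of admissible variables. Its mean is at most $2\epsilon/5$. Lemma 5 yields
$$
\max_{S\in\mathcal S}D_S\le2\bar c+5L(A),\qquad\mathbb EA\le N\epsilon.\tag{4}
$$
Taking expectations proves (3) with the first form of $F$.

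**Step 3: the refinement.** Assume $0<2^q\epsilon\le1$, since Step 2 covers $\epsilon=0$. For each $z$, apply Lemma 6 to $P(\cdot\mid z)$ and perturb the resulting factors to have full support. This gives product laws $r=r_z$ such that $\kappa_z=\|\sqrt{P(\cdot\mid z)}-\sqrt{r_z}\|_2^2$ satisfies $\mathbb E\kappa_Z\le13\epsilon$.

Fix $z$, write $\kappa=\kappa_z$, and set
$$
f_S=\frac{P(x_S\mid z)}{r(x_S)},\qquad u=\sqrt{f_{[p]}}-1,\qquad u_S=\mathbb E_r[u\mid x_S].
$$
Then $\mathbb E_ru^2=\kappa$, and Jensen's inequality gives $\sqrt{f_S}\ge1+u_S$.

Let $u=\sum_Tu^T$ be the orthogonal Hoeffding decomposition under $r$, so that $u_S=\sum_{T\subseteq S}u^T$. By Cauchy–Schwarz, $\bar u=\max_{S\in\mathcal S}|u_S|$ satisfies $\bar u^2\le2^q\sum_T(u^T)^2$. Hence $\mathbb E_r\bar u^2\le2^q\kappa$.

Next let
$$
\Sigma=\sum_{j=1}^p\sqrt{f_{[j-1]}}\Big(\sqrt{f_{[j]}/f_{[j-1]}}-1\Big)^2,
$$
omitting terms with $f_{[j-1]}=0$. Since $f_{[j]}$ is a martingale under $r$, the $j$th term has mean $2\mathbb E_r\sqrt{f_{[j-1]}}-2\mathbb E_r\sqrt{f_{[j]}}$. The sum telescopes, giving $\mathbb E_r\Sigma=\kappa$.

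Let $E$ be the event that $\bar u\le\frac12$ and $|u_{[j]}|\le\frac12$ for all $j$. Markov's and Doob's inequalities give $r(E^c)\le4\cdot2^q\kappa+4\kappa$. By (2), $P(E^c\mid z)\le13\cdot2^q\kappa$.

On $E$ we have $f_{[p]}\le\frac94$ and $\sqrt{f_{[j]}}\ge\frac12$ for all $j$. Using $\log t\le2(\sqrt t-1)$, every $S\in\mathcal S$ then satisfies
$$
D_S=\sum_{j\in S}\log\frac{f_{[j]}}{f_{[j-1]}}-\log f_S\le2\sqrt{2q\Sigma}+4\bar u.
$$
Since $2q\le2^q$, it follows that $\mathbb E[\mathbf 1_E\max_SD_S\mid Z=z]\le14\sqrt{2^q\kappa}$.

Now average over $Z$. The event $E$ contributes at most $14\sqrt{13\cdot2^q\epsilon}$, and $\gamma=P(E^c)\le169\cdot2^q\epsilon$. On $E^c$, use (4), the inequality $L(A)\le L(N\epsilon)+2\sqrt{A/(N\epsilon)}$, and Cauchy–Schwarz:
$$
\mathbb E[\mathbf 1_{E^c}\max_SD_S]\le2\mathbb E\bar c_++5\gamma L(N\epsilon)+10\sqrt\gamma.
$$
The variable $\bar c$ is admissible with mean at most $\epsilon$. The proof of Lemma 5 therefore gives $\mathbb E\bar c_+\le\epsilon+L(\epsilon)\le3\sqrt\epsilon$. Adding the two contributions proves the second form of $F$. ∎

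### A.3 Proof of Corollary 3 and Theorem 4(a)

At every input,
$$
\sum_{j\in\hat S}(\bar\varphi_j+w_j)\ge\sum_{j\in\hat S}h_j^U\ge\sum_{j\in S'}h_j^U\ge\sum_{j\in S'}\bar\varphi_j.
$$
Both sets are functions of $X$, so we may replace $\bar\varphi_j$ by $\varphi_j$ after taking expectations. Passing from the Shapley sums to the values costs at most $\mathbb E\Gamma^++\mathbb E\Gamma^-\le4\epsilon+12L(N\epsilon)$. For the ideal rule the widths vanish, and this cost is at most $28\sqrt{N\epsilon}$. ∎

### A.4 Proof of Theorem 4(b)

Let $\ell=\log N$ and $\Delta=\max_{S\in\mathcal S}(-\mathrm{val}(S))$. Every rule has regret at most $\log K+\mathbb E\Delta$. Each $\mathrm{val}(S)$ is admissible, so $\mathbb Ee^\Delta\le N$ and $\mathbb E(\Delta-\ell)_+\le1$. This proves the claim if $\epsilon\ge1/\ell$ or $N$ is bounded.

Assume therefore that $\epsilon<1/\ell$ and $N$ is large. Put
$$s=3\ell^{3/4},\qquad t=\log(1+N\epsilon)+2s.$$
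Since $\mathbb E\Delta\le t+\ell\,P(\Delta>t)+1$, it suffices to show that $P(\Delta>t)=O(K\ell^{-1/4})$.

Classes of probability below $\ell^{-1/4}$ have total probability at most $K\ell^{-1/4}$. Fix any other class $y$. Write $P$ for the law of $X$ and $P^y$ for its law given $Y=y$. Lemma 6 gives product laws $r$ and $r^y$ with
$$
\|\sqrt P-\sqrt r\|_2^2,\ \ \|\sqrt{P^y}-\sqrt{r^y}\|_2^2\ \le\ \kappa:=12\epsilon\ell^{1/4}\le12\ell^{-3/4}.
$$

**Comparing the product laws.** Since $P\ge P(y)P^y$, we have $\langle\sqrt P,\sqrt{P^y}\rangle\ge\ell^{-1/8}$. Hence $\langle\sqrt r,\sqrt{r^y}\rangle\ge\ell^{-1/8}-2\sqrt\kappa\ge\ell^{-1/2}$. This inner product factorizes over the coordinates, so
$$
\sum_j\Big\|\sqrt{r_j}-\sqrt{r_j^y}\Big\|_2^2\le-2\log\langle\sqrt r,\sqrt{r^y}\rangle\le\log\ell.
$$
Let $E$ be the set of $x$ with $r^y(x)>0$ and
$$\sum_j\Big(\sqrt{r_j(x_j)/r_j^y(x_j)}-1\Big)^2\le\sqrt\ell.$$
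Markov's inequality gives $r^y(E^c)\le\ell^{-1/2}\log\ell$, and (2) gives $P^y(E^c)=O(\ell^{-1/4})$. For $x\in E$ and $S\in\mathcal S$, the bound $a\le e^{2(\sqrt a-1)}$ and Cauchy–Schwarz yield
$$r(x_S)/r^y(x_S)\le\exp(2\sqrt q\,\ell^{1/4})\le e^s,$$
where we used $q\le\ell/\log2$.

**Bounding the misleading patterns.** Define
$$
\mathcal B_S=\{x_S:\ r(x_S)\le e^sr^y(x_S),\ \ P^y(x_S)\le e^{-t}P(x_S)\}.
$$
On $\mathcal B_S$, the marginals on $S$ satisfy
$$
\sqrt P\le|\sqrt P-\sqrt r|+e^{s/2}|\sqrt{r^y}-\sqrt{P^y}|+e^{(s-t)/2}\sqrt P.
$$
The last coefficient is at most $\frac12$. Move that term to the left, square, and sum over $\mathcal B_S$. Since marginalization contracts Hellinger distance, we obtain $P(\mathcal B_S)\le16e^s\kappa$. Therefore
$$
\sum_{S\in\mathcal S}P^y(\mathcal B_S)\le16N\kappa e^{s-t}\le192\,\ell^{1/4}e^{-s}.
$$
If $Y=y$, $X\in E$ and $\Delta>t$, then $X_S\in\mathcal B_S$ for some $S\in\mathcal S$. Thus $P^y(\Delta>t)=O(\ell^{-1/4})$, as required. ∎

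### A.5 Properties of the Codeword Mixture

We use the notation of Section 5. Let $\nu$ be the uniform law of $U$, or of $(U,V)$ when $V$ is present. Let $f(S)=Q^{|S|}P(U_S)$ be the density of $U_S$ with respect to $\nu$.

**Lemma 7 (Codeword Mixture).** *For large $N$, the following hold.*

1. *$\delta Q\ge N\epsilon/(8\lambda\ell^7)$, and $I(U_S;U_{S^c})=O(\delta\ell^2)=o(\epsilon)$ for all $S$.*
2. *Under $\nu$, the events that the various $q$-sets are traps are pairwise independent, each with probability $1/Q$. The number $J$ of traps has mean $\mu\in[\lambda,2\lambda]$ and variance at most $\mu$.*
3. *Every trap $T$ has $f(T)\ge\delta Q$. For all $S$,*
$$\log f(S)=\mathbf 1\{|S|\ge q\}\log(1-\delta)+e_0(S),\qquad\mathbb E_\nu|e_0(S)|\le2\ell/Q.$$

*Proof.* (1) The first bound follows from $\delta\ge\epsilon/(2\ell^6)$ and $Q\ge N/(4\lambda\ell)$. For the second, consider the variable that equals the codeword in the rare branch and a blank symbol otherwise. Given this variable, the coordinates of $U$ are independent. Hence $I(U_S;U_{S^c})$ is at most its entropy, which is at most $\delta\log(e/\delta)+\delta(q-1)\log Q=O(\delta\ell^2)$.

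(2) The restriction of $\mathcal C$ to a $q$-set is a hyperplane. Its equation involves all $q$ coordinates, because any $q-1$ of them are unconstrained. The equations of two distinct sets have different supports, so they are linearly independent.

(3) If $|S|<q$, then $f(S)=1$. Otherwise put $k=|S|-q+1$. The set $S$ is consistent with $\nu$-probability $Q^{-k}$, and
$$f(S)=1-\delta+\delta Q^k\mathbf 1\{S\text{ is consistent}\}.$$
Since $\delta\le\frac12$, we get $\mathbb E_\nu|e_0(S)|\le Q^{-k}\log(1+Q^k)\le2kQ^{-k}\log Q\le2\ell/Q$. ∎

We also need a perturbation bound. The coefficient of $v(S)$ in $\mathrm{Sh}_j(v)$ has absolute value $\binom p{|S|}^{-1}/|S|$ if $j\in S$, and $\binom p{|S|}^{-1}/(p-|S|)$ otherwise. Summing over $S$ shows that every random set function $v$ satisfies
$$
\mathbb E\max_j|\mathrm{Sh}_j(v)|\le2(1+\log p)\max_S\mathbb E|v(S)|\le4\ell\max_S\mathbb E|v(S)|.\tag{5}
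$$

### A.6 Proof of Theorem 2

The upper bounds follow from Theorem 1, since $F(0)=0$. The gaps are nonnegative, so for the lower bounds we may assume that $N$ is large and $N\epsilon\ge\ell^9$. Take $\lambda=\ell$, so that $1\le N\epsilon/(8\ell^8)\le\delta Q\le N$.

For $\Gamma^+$, let $X=Y=U$. Then $\epsilon_1=0$ and $\mathrm{val}(S)=|S|\log Q-\log f(S)$.

For $\Gamma^-$, let $Y$ be uniform on $\mathbb F_Q^p$ and independent of $U$, and let $X=U+Y$. Then $\epsilon_2=0$ and $\mathrm{val}(S)=\log f(S)$.

In each case, Lemma 7(1) bounds the other dependence parameter by $\epsilon$. The relevant gap equals
$$
\max_{S\in\mathcal S}\Big[\log f(S)-\sum_{j\in S}\mathrm{Sh}_j(\log f)\Big]\ge\mathbf 1\{J\ge1\}\log(\delta Q)-q\max_j|\mathrm{Sh}_j(e_0)|,
$$
where we used $\mathrm{Sh}_j(\log f)=p^{-1}\log(1-\delta)+\mathrm{Sh}_j(e_0)\le\mathrm{Sh}_j(e_0)$.

Chebyshev's inequality gives $\nu(J=0)\le1/\ell$. By (5), the subtracted term has $\nu$-mean at most $8q\ell^2/Q=o(1)$. The gap is nonnegative and the law of $U$ dominates $(1-\delta)\nu$. Its expectation is therefore at least
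$$\log(\delta Q)-O(1)\ge\log(N\epsilon)-8\log\ell-O(1).\qquad∎$$

### A.7 Proof of Theorem 4(c)

Use the law (1). Keep $\lambda$ fixed while $N\to\infty$, and allow implied constants to depend on $\lambda$. Since $N\epsilon\ge\ell^{14}$, Lemma 7(1) gives
$$
1/Q=O(\delta/\ell^7),\qquad\delta\le\ell^{-6}.\tag{6}
$$

**Step 1: Assumption 1 holds.** Given $p-1$ coordinates, at most one value of the last completes a codeword. Hence $\nu(U\in\mathcal C\mid U_S)\le1/Q\le\delta$ for $S\ne[p]$. It follows that $P(Y=1)\le3\delta$ and $H(Y)=O(\delta\ell)=o(\epsilon)$. By Lemma 7(1),
$$
I(X_S;X_{S^c})=I(U_S;U_{S^c})=o(\epsilon),\qquad I(X_S;X_{S^c}\mid Y)\le I(X_S;X_{S^c})+H(Y)=o(\epsilon).
$$
The bounds for other disjoint pairs follow by data processing.

**Step 2: expanding the value function.** For $S\ne[p]$, put $G_S=\mathbb E_\nu[G\mid U_S,V_S]$. By Step 1, $G_S\le2\delta$. The sum of the $\xi_j$ is uniform given $(U,V,\xi_S)$, and $Y=1$ in the rare branch. Therefore
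$$
P(Y=0\mid X_S)=\frac{(1-\delta)(1-G_S)}{f(S)}.\tag{7}
$$

Write $G=\delta-\delta W/B+\rho$. Then $0\le\rho\le\mathbf 1\{U\in\mathcal C\}+\delta(W/B-1)_+$. Using $(t-1)_+\le t^2/4$ and $W\le J$, we obtain
$$
\mathbb E_\nu\rho\le\frac1Q+\frac{\delta(\mu+\mu^2)}{4B^2}=O(\delta/\ell^6).
$$

If $T\not\subseteq S$, then under $\nu$ an unobserved coordinate of $T$ makes its linear form and its rank independent and uniform. So $\mathbb E_\nu[\omega_T\mid U_S,V_S]$ equals the constant $\bar\omega=\mathbb E_\nu W/n$. Taking logarithms in (7) gives
$$
\log P(Y=0\mid X_S)=a_{|S|}+\frac\delta BW(S)+e(S),\tag{8}
$$
where
$$
a_s=\mathbf 1\{s<q\}\log(1-\delta)-\delta+\frac{\delta\bar\omega}B\Big(n-\binom sq\Big),
$$
$$
e(S)=-e_0(S)-\mathbb E_\nu[\rho\mid U_S,V_S]+\big(\log(1-G_S)+G_S\big).
$$
On the event $Y=0$, we have $P(Y=0\mid X)=1$. Thus (8) extends to $S=[p]$ on this event if we set $a_p=-\delta W/B$ and $e([p])=0$.

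The left side of (8) differs from $\mathrm{val}(X,0;S)$ by a constant. On $Y=0$ we therefore have
$$
\varphi_j=\frac{a_p-a_0}p+\frac\delta{Bq}\sum_{T\ni j}\omega_T+\mathrm{Sh}_j(e).\tag{9}
$$
The right side depends only on $(U,V)$. Lemma 7(3), (6), and $|\log(1-G_S)+G_S|\le4\delta^2$ give $\mathbb E_\nu|e(S)|=O(\delta/\ell^6)$. By (5),
$$
\mathbb E_\nu\max_j|\mathrm{Sh}_j(e)|=O(\delta/\ell^5).\tag{10}
$$

**Step 3: the ranking selects a trap.** Let $E$ be the event that $1\le J\le4\lambda$, all traps have distinct ranks, and
$$
\max_j|\mathrm{Sh}_j(e)|<\frac{\delta(8\lambda)^{-m}}{4Bq}.
$$
Under $\nu$, the first condition fails with probability at most $1/\lambda$, by Chebyshev's inequality. The second fails with probability at most $\binom n2Q^{-2}/m\le2/\lambda$. The third fails with probability $O(1/\ell)$, by (10) and $Bq=O(\ell^4)$. Hence
$$
P(E,\,Y=0)\ge(1-\delta)\nu(E)-3\delta\ge1-3/\lambda-o(1).
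$$

On $E$, let $T^*$ be the trap of smallest rank and let $\omega^*\ge(8\lambda)^{-m}$ be its weight. The other weights sum to at most $4\lambda\cdot\omega^*/(8\lambda)=\omega^*/2$. Thus $\sum_{T\ni j}\omega_T$ is at least $\omega^*$ for $j\in T^*$ and at most $\omega^*/2$ otherwise. Also,
$$a_p-a_0\ge\delta\Big(1-\frac{W+\mu}B\Big)\ge\delta\Big(1-\frac{6\lambda}B\Big)>0.$$
By (9), on $E\cap\{Y=0\}$ the members of $T^*$ have positive Shapley values that strictly exceed all others. Since $Y$ is a function of $X$, we have $\bar\varphi_j=\varphi_j$, and so $\hat S(X)=T^*$.

**Step 4: the loss.** By (7) and Lemma 7(3), the model for $T^*$ gives the true label $0$ probability at most $1/(\delta Q)=o(1)$. It therefore misclassifies and has log loss at least $\log(\delta Q)$. Log loss is nonnegative on all other inputs, and the empty set has expected loss $H(Y)\le\log2$. The regret is thus at least
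$$
\Big(1-\frac3\lambda-o(1)\Big)\log\frac{N\epsilon}{8\lambda\ell^7}-\log2.
$$
The constant classifier $0$ errs with probability at most $3\delta$. All estimates are uniform in $q$ and $\epsilon$, so letting $\lambda\to\infty$ sufficiently slowly proves (c).

Finally, (b) gives the upper bound in the asymptotic formula for $R_K$. Part (c) gives the lower bound when $N\epsilon\ge\ell^{14}$. Otherwise $\log(1+N\epsilon)=o(\ell)$, and a constant label shows that $R_K\ge0$. This completes the proof of Theorem 4. ∎
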